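\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Bernoulli representation in urn models]
{Exact Bernoulli representation for the number of cells with at least $r$
particles in classical equiprobable urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract. Let $s$ sets of particles be allocated independently and uniformly
into $N$ cells, the particles of one set going to different cells. Vatutin and
Mikhailov (1982) showed that the number of empty cells is distributed as a sum
of independent Bernoulli random variables. We prove that the same is true of
the number of cells containing at least $r$ particles, for every $r$, $s$, $N$
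and all sizes of the sets. The sizes may also be independent sums of Bernoulli
variables. The representation extends to the total frequencies in any number
of independent equiprobable multinomial samples and samples without
replacement from equal strata. It also holds for a single symmetric P\'olya
urn, and so for the number of vacant blocks in the random coverage of a
circle. For these counts we deduce a Berry--Esseen bound and local Edgeworth
expansions of every order, with remainders that depend on the model only
through the variance.

\bigskip
{\footnotesize\noindent\textbf{Keywords: Urn models, allocation by sets,
occupancy counts, real zeros, interlacing, local limit theorem, random
coverage of a circle.}

\medskip
\noindent\textbf{AMS Subject Classification: 60C05, 60F05, 26C10}}

\section{INTRODUCTION}

A generalized urn model (GUM) with $N$ cells and $n$ particles is a vector of
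frequencies with distribution
\begin{equation}\label{gum}
\mathcal L(\eta_1,\dots,\eta_N)
=\mathcal L(\xi_1,\dots,\xi_N\mid \xi_1+\dots+\xi_N=n),
\end{equation}
where the random variables (r.v.s) $\xi_m$ are independent, non-negative and
integer-valued, and the condition has positive probability. We call the model
symmetric if the $\xi_m$ are identically distributed. Poisson, binomial and
negative binomial r.v.s give the multinomial scheme, sampling without
replacement and the P\'olya urn. Bernoulli r.v.s give a uniformly chosen set
of $n$ cells, and $s$ independent models of this kind form the
\emph{allocation by sets}.

Mirakhmedov (2026) develops normal approximations and Edgeworth expansions for
sums of functions of the frequencies in $s$ independent GUMs. The general
remainder terms there involve a constant depending on $s$ and several
characteristics of the models, so they are small only in certain ranges of the
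parameters. One example in that paper, Example 5.2.1, is free of all such
restrictions. It concerns the number of empty cells in the allocation by sets.
The reason is a theorem of Vatutin and Mikhailov (1982): the probability
generating function (p.g.f.) of this r.v. has only real zeros, so that the
r.v. is distributed exactly as a sum of independent Bernoulli r.v.s.

We ask whether this is a property of empty cells, or whether it holds at every
level of occupancy. Thus, with $\eta_{k,m}$ the frequency of the $m$th cell in
the $k$th model, we study
\begin{equation}\label{mu}
\mu_{\ge r}=\sum_{m=1}^N \I\{\eta_{1,m}+\dots+\eta_{s,m}\ge r\}.
\end{equation}
Our main result is that in the allocation by sets the p.g.f. of $\mu_{\ge r}$
has only real zeros for every $r$. We prove the same for the three classical
symmetric models named above.

The use of real zeros in limit theorems goes back to Harper (1967); see Pitman
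(1997) for a survey. Harris and Park (1971) applied it to the empty cells of
the equiprobable multinomial scheme. The theorem of Vatutin and Mikhailov
covers $r=1$ and, by taking complements, $r=s$. For general thresholds in the
multinomial scheme, Kahn and Neiman (2012) proved that the indicators in
\eqref{mu} are conditionally negatively associated. We know of no earlier
result on the zeros for general $r$, even for sets consisting of one particle.

When sets are added one at a time, $\mu_{\ge1}$ is a Markov chain whose
transitions preserve the reality of zeros. For $r\ge2$ this is no longer a
Markov chain, because the cells below the threshold must be remembered.
Monotonicity of the indicators is not enough either (Remark 3.2). We therefore
enlarge the model by allowing some cells to have prescribed contents, and we
control the argument of the p.g.f. in the upper half-plane. The induction by
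deletion of edges is modelled on Heilmann and Lieb (1972), and weighting a
vertex by a polynomial with real zeros follows Wagner (2009). We combine these
devices with a Pr\"ufer-type comparison of angles along a continuous change of
the threshold, and with a local form of Laguerre's theorem on polar
derivatives.

Section 2 constructs the enlarged family of generating polynomials. The
general results are stated in Section 3 and proved in Section 4. Section 5
applies them to particular models.

We use the following conventions. A \emph{Bernoulli sum} is a r.v. distributed
as a finite sum of independent r.v.s with values in $\{0,1\}$. By $\R$ we
denote the set of non-zero polynomials with non-negative coefficients and only
real zeros; positive constants are included. A bounded non-negative integer
r.v. is a Bernoulli sum if and only if its p.g.f. lies in $\R$. By Hurwitz's
theorem, $\R\cup\{0\}$ is closed under limits of polynomials of bounded
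degree. A random subset of $\{1,\dots,N\}$ is \emph{exchangeable} if it is
uniformly distributed given its size. Finally, $\Cp=\{x:\im x>0\}$,
$(a)_j=a(a-1)\cdots(a-j+1)$, $\Phi$ is the standard normal distribution
function, $Bi$ and $Poi$ are the binomial and Poisson distributions, and $C$
stands for absolute constants.

\section{A CONSTRUCTION OF THE GENERATING POLYNOMIALS}

The construction has four steps.

\medskip
Step 1. A \emph{level} is a r.v. $T=b-\varepsilon_1-\dots-\varepsilon_l$,
where $b$ is an integer, $l\ge0$, and the $\varepsilon_i$ are independent
Bernoulli r.v.s. Its support is an interval of integers. Adding or subtracting
an independent Bernoulli r.v. gives a level again. Put
$$p_T(y)=\Pb\{T=y\},\qquad \phi_T(y)=1+(x-1)\Pb\{T\le y\}.$$
For real $\tau$ let $T(\tau)=T-\lfloor\tau\rfloor-\varepsilon$, where
$\varepsilon\sim Bi(1,\tau-\lfloor\tau\rfloor)$ is independent of $T$. Then
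$\phi_{T(\tau)}(y)$ is continuous in $\tau$. For each integer $j$ it is affine
on $[j-1,j]$, with slope $(x-1)p_T(y+j)$.

\medskip
Step 2. A \emph{frame} consists of $s\ge0$ rows, $N\ge0$ \emph{open} cells and
finitely many \emph{closed} cells. Each row owns exactly one place in every
open cell and any finite number of places in every closed cell. The places in
closed cells are called \emph{edges}.

A row with $M$ places carries a \emph{key}, which is a polynomial $K(z)\in\R$
of degree at most $M$. Suppose first that $K(1)=1$. The row draws a size with
p.g.f. $K$, chooses uniformly a set of its places of that size, and puts one
particle in each chosen place. The rows act independently. The numbers of
particles in an open cell $m$ and in a closed cell $v$ are denoted by $Y_m$
and $Y_v$.

All open cells carry the same level $T$, and each closed cell $v$ carries a
level $T_v$. The polynomial of the frame is
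\begin{equation}\label{Z}
Z(x)=E\Big[\prod_{v}p_{T_v}(Y_v)\prod_{m=1}^N\phi_T(Y_m)\Big].
\end{equation}
If every cell receives an independent copy of its level, then $Z$ is the
generating function of the number of open cells that reach their level,
restricted to the event that every closed cell exactly equals its level. In
particular, $Z$ has non-negative coefficients, and $Z(1)$ does not depend on
$T$.

The polynomial $Z$ is linear in each key, and this defines it for keys with
$K(1)\ne1$ and for $K=0$. When one row is singled out we write $Z[K]$ to show
its key. The p.g.f. of $\mu_{\ge r}$ for sets of sizes $n_1,\dots,n_s$ is the
case of no closed cells, keys $z^{n_k}$ and $T=r$.

\medskip
Step 3. Let $Z_\tau$ be the polynomial obtained by giving the open cells the
level $T(\tau)$. For $N\ge1$ and an integer $j$, let $H_{j,\tau}$ be the
polynomial obtained by declaring the $N$th open cell closed, with level $T-j$,
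and giving the other open cells the level $T(\tau)$. The places and keys are
unchanged.

\medskip
Step 4. Single out a row with $M\ge1$ places. For a polynomial $K$ of degree
at most $M$ put
$$K_0=K-zK'/M,\qquad K_1=K'/M.$$
These have degree at most $M-1$. They are the generating functions of the
number of particles in $M-1$ given places, on the events that the remaining
place is empty and occupied, respectively.

Let $e$ be an edge of this row, lying in the closed cell $v$, and let
$\deg L\le M-1$. Delete $e$ and give the row the key $L$. Denote the resulting
polynomial by $A_e[L]$ if $v$ keeps the level $T_v$, and by $B_e[L]$ if $v$ is
given the level $T_v-1$. Likewise, for $N\ge1$, let $G[L]$ be obtained from
the frame of $H_{1,0}$ by deleting the place of the row in the newly closed
cell and giving the row the key $L$.

\begin{lemma}\label{ident}
Let $N\ge1$. Then
\begin{align}
\partial_\tau Z_\tau&=N(x-1)H_{j,\tau},\qquad j-1\le\tau\le j,\label{dtau}\\
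Z[K]&=A_e[K_0]+B_e[K_1],\label{del}\\
M\big(Z[zL]-Z[L]\big)&=\sum_e\big(B_e[L]-A_e[L]\big)+N(x-1)G[L].\label{row}
\end{align}
The derivatives in \eqref{dtau} are one-sided at the endpoints, and the sum in
\eqref{row} is over the edges of the row.
\end{lemma}

{\bf Proof.} Equation \eqref{dtau} follows from Step 1 and the symmetry of the
open cells. Equation \eqref{del} is the decomposition according to whether $e$
is empty or occupied.

For \eqref{row}, choose one place of the row uniformly, and then choose
uniformly among the other $M-1$ places a set whose size has p.g.f. $L$. This
set alone realizes the key $L$. Together with the first place it realizes the
key $zL$. If the first place is an edge $e$, the difference of the two
expectations in \eqref{Z} is $B_e[L]-A_e[L]$. If it lies in an open cell, the
difference is $(x-1)G[L]$, because
$\phi_T(y+1)-\phi_T(y)=(x-1)p_{T-1}(y)$. \qed

\section{THE GENERAL RESULTS}

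In Theorems \ref{sets}--\ref{polya} the integers $N\ge1$ and $r\ge1$ are
arbitrary.

\begin{theorem}\label{sets}
Let $S_1,\dots,S_s$ be independent exchangeable random subsets of
$\{1,\dots,N\}$ whose sizes are Bernoulli sums; in particular, the sizes may
be any fixed numbers. Then the number of points that belong to at least $r$ of
these sets is a Bernoulli sum.
\end{theorem}

\begin{theorem}\label{gums}
Consider $s$ independent symmetric GUMs \eqref{gum} on the same $N$ cells,
with any numbers of particles $n_1,\dots,n_s$. Suppose that the generating
r.v. of each model is the sum of a Bernoulli sum and an independent Poisson
r.v., either of which may be zero. Then $\mu_{\ge r}$ is a Bernoulli sum.
\end{theorem}

\begin{theorem}\label{polya}
Let $s=1$, and let $\eta_1,\dots,\eta_N$ be the numbers of draws of each
colour in $n$ draws from a P\'olya urn. Suppose that every colour has the same
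initial weight $\alpha>0$, and that each draw adds weight one to the colour
drawn. Then $\mu_{\ge r}$ is a Bernoulli sum.
\end{theorem}

Let $\mu$ be any of the counts in these theorems. Denote its cumulants by
$\kappa_j$, and put $\Lambda=\kappa_1$ and $\sigma^2=\kappa_2$. For $\sigma>0$
define polynomials $\Psi_\nu(t)$ by
$$\exp\Big\{\sum_{j\ge3}\frac{\kappa_j(it)^j}{j!\,\sigma^j}\,
\epsilon^{j-2}\Big\}=\sum_{\nu\ge0}\Psi_\nu(t)\epsilon^\nu .$$
For $d\ge3$ let $w^{(d)}(u)$ be the function with
$$\int_{-\infty}^\infty e^{itu}w^{(d)}(u)\,du
=e^{-t^2/2}\sum_{\nu=0}^{d-3}\Psi_\nu(t).$$
Thus $w^{(3)}=\Phi'$ and
$w^{(4)}(u)=\Phi'(u)\big(1+\kappa_3(u^3-3u)/(6\sigma^3)\big)$.

\begin{theorem}\label{approx}
If $\sigma>0$, then
\begin{equation}\label{BE}
\sup_u\big|\Pb\{\mu<u\sigma+\Lambda\}-\Phi(u)\big|\le C/\sigma,
\end{equation}
and for every integer $d\ge3$
\begin{equation}\label{LLT}
\sup_{k\in\mathbb Z}\Big|\sigma\Pb\{\mu=k\}
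-w^{(d)}\Big(\frac{k-\Lambda}{\sigma}\Big)\Big|\le\frac{C(d)}{\sigma^{d-2}},
\end{equation}
where $C(d)$ depends only on $d$. The total variation distance between
$\mathcal L(\mu)$ and $Poi(\Lambda)$ is at most $1-\sigma^2/\Lambda$.
\end{theorem}

{\bf Remark 3.1.} Theorem \ref{approx} consists of standard properties of
Bernoulli sums; the new point is that they apply to $\mu_{\ge r}$. The
threshold, the number of sets and all other parameters may vary in any way.
Since $\mu$ is integer-valued, it is asymptotically normal if and only if
$\sigma\to\infty$. For $\sigma\ge1$, Chebyshev's inequality gives an atom of
mass at least $1/(C\sigma)$, so the order in \eqref{BE} is exact.

\medskip
{\bf Remark 3.2.} The following examples show the role of the assumptions.

(i) ``At least $r$'' cannot be replaced by ``exactly $r$''. For two
independent particles and $N\ge2$, the number of cells with exactly one
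particle takes the values $0$ and $2$ but not $1$.

(ii) Equal probabilities are needed. Allocate three independent particles.
Give one cell probability $a\in(0,1)$ and let the other cells be equiprobable.
As $N\to\infty$, the p.g.f. of $\mu_{\ge1}$ tends to
$$x\big(a^3+3a^2(1-a)x+(1-a)^2(1+2a)x^2\big).$$
The quadratic factor has discriminant $a^3(1-a)^2(a-4)<0$.

(iii) Symmetry of a GUM is not sufficient. If $\xi_m$ is uniform on
$\{0,1,3\}$ and $n=N=3$, then $\mu_{\ge1}$ takes the values $1$ and $3$ but
not $2$.

(iv) The threshold cannot be replaced by an arbitrary monotone rule. Take nine
sets of size one. Count a cell if it contains one of the triples of particles
$\{1,2,3\}$, $\{1,4,5\}$, $\{2,6,7\}$, $\{3,8,9\}$. As $N\to\infty$, the
probability of counting $j$ cells is asymptotic to $N^{-2j}$ times the number
of families of $j$ disjoint triples from this list. Hence the p.g.f.,
evaluated at $N^2x$, tends to $1+4x+3x^2+x^3=(1+x)^3+x$, which has two
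non-real zeros.

\medskip
{\bf Remark 3.3.} An exchangeable random set is strongly Rayleigh if and only
if its size is a Bernoulli sum; see Borcea, Br\"and\'en and Liggett (2009). So
Theorem \ref{sets} says that a threshold operation on independent exchangeable
strongly Rayleigh sets produces a set of the same kind. For the intersection
of two sets this amounts to the Schur--Szeg\H{o} composition theorem.

\section{PROOFS OF THE GENERAL RESULTS}

For $P\in\R$, let $\arg P(x)$ be the branch that is continuous on
$\mathbb C\setminus(-\infty,0]$ and vanishes for $x>0$. For bounded degree it
depends continuously on $P\in\R$. Inequalities between arguments are always
meant at a common point $x\in\Cp$, and $\arg(x-1)$ is taken in $(0,\pi)$.

For polynomials $P,Q$ with non-negative coefficients we write
$$P\prec Q\quad\text{if}\quad \im\big(Q(x)\overline{P(x)}\big)\ge0
\ \text{ for all }x\in\Cp .$$
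On $\R$ this is the usual weak interlacing of zeros. The relation holds if
$P=Q$ or if one of the polynomials is zero. It is preserved by limits, and by
non-negative linear combinations on one side when the other side is fixed. It
is not transitive.

\begin{lemma}\label{inter}
Let $P,Q$ have non-negative coefficients.

(i) If $P\prec Q$ and one of them lies in $\R$, then the other lies in
$\R\cup\{0\}$.

(ii) If $P,Q\in\R$ and $P\prec Q$, then $0\le\arg Q-\arg P\le\pi$.

(iii) If $P$, $Q$ and all $P+cQ$, $c>0$, lie in $\R$, then
$|\arg Q-\arg P|<\pi$.

(iv) If $P\prec Q$ and $Q\in\R$, then $P$ is a non-negative linear combination
of $Q$ and the polynomials $Q(z)/(z+\rho)$, where $-\rho$ runs over the zeros
of $Q$.

(v) Let $K,L\in\R$, $\deg K\le M$ and $\deg L\le M-1$. In the notation of Step
4 of Section 2, $K_0,K_1\in\R\cup\{0\}$, $L_0,(zL)_1\in\R$, and
$$K_1\prec K_0,\qquad L_0\prec L\prec (zL)_1 .$$
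\end{lemma}

{\bf Proof.} (i) Divide by the polynomial that lies in $\R$. The quotient is
analytic in $\Cp$ and its imaginary part has one sign. By the open mapping
theorem it either has no zero in $\Cp$ or vanishes identically.

(ii), (iii) The function $\arg Q-\arg P$ is continuous on $\Cp$ and tends to
zero at the positive axis. In (ii) its values lie in $[0,\pi]+2\pi\mathbb Z$.
In (iii) it omits $\pm\pi$, because $Q/P$ is never negative.

(iv) The real rational function $P/Q$ has non-positive imaginary part in
$\Cp$. Therefore its poles are simple with positive residues, and its
polynomial part is $c-c'z$ with $c'\ge0$. Since $P/Q\ge0$ on the positive
axis, $c'=0$ and $c\ge0$.

(v) All the polynomials have non-negative coefficients, and
$K_1\in\R\cup\{0\}$ by Rolle's theorem. If $K$ is constant, then $K_1=0$ and
$K_0=K$. Otherwise write $S=K'/K=\sum_i(z+\rho_i)^{-1}$ with $\rho_i\ge0$. For
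$z\in\Cp$, Cauchy's inequality gives
$$-\im S=\im z\sum_i|z+\rho_i|^{-2}\ge |S|^2\,\im z/M .$$
Thus $K_0/K_1=M/S-z$ has non-negative imaginary part. So $K_1\prec K_0$, and
(i) applies to $K_0$. The polynomials $L_0=L-zL'/M$ and $(zL)_1=(L+zL')/M$ are
non-zero, and the last two relations follow from $\im(zL'/L)\ge0$. \qed

\begin{lemma}\label{angle}
Let $f$ be a continuous, piecewise polynomial complex function on a compact
interval. Suppose that $f$ and its one-sided derivatives do not vanish, and
that $f'$ has a non-decreasing, piecewise smooth argument $\psi$. Put
$\theta=\psi-\arg f$, where $\arg f$ is continuous. If $\theta(t_0)>0$, then
$\theta(t)>0$ for all $t\ge t_0$. If $\theta(t_0)<\pi$, then $\theta(t)<\pi$
for all $t\le t_0$.
\end{lemma}

{\bf Proof.} We have $(\arg f)'=|f'/f|\sin\theta$, and all jumps of $\theta$
are upward. Let $c=\sup|f'/f|$. Where $\theta>0$ we have $\theta'\ge-c\theta$,
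so $e^{ct}\theta(t)$ cannot decrease while it is positive. Where $\theta<\pi$
we have $\theta'\ge-c(\pi-\theta)$, so the same argument applies to
$\pi-\theta$ with time reversed. \qed

\medskip
Call a non-zero complex polynomial $f$ of degree $d$ \emph{rotating} if
$$\im\big(f^{(j+1)}(t)\overline{f^{(j)}(t)}\big)>0,
\qquad 0\le t\le1,\quad 0\le j<d .$$
Every polynomial with all its zeros in $\Cp$ is rotating. For such polynomials
the next lemma follows from the theorems of Laguerre and Grace; see P\'olya
and Szeg\H{o} (1976, Part V, Chapter 2). Our hypothesis concerns only the
interval $[0,1]$.

\begin{lemma}\label{polar}
Let $b_0,\dots,b_N\in\mathbb C$, and suppose that
$f(t)=\sum_{J=0}^N\binom NJt^J(1-t)^{N-J}b_J$ is rotating. Then $Eb_X\ne0$ for
every Bernoulli sum $X$ with values in $\{0,\dots,N\}$.
\end{lemma}

{\bf Proof.} The case $N=0$ is trivial. Let $N\ge1$, $a\in[0,1]$ and
$g=Nf+(a-t)f'$. Then $g/N$ has the same form as $f$, with $N-1$ in place of
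$N$ and $(1-a)b_J+ab_{J+1}$ in place of $b_J$. We show that $g$ is rotating.
Applying this $N$ times, with $a$ running over the success probabilities of
$X$, proves the lemma.

Put $d=\deg f$ and $d'=\min(d,N-1)$. We have
\begin{equation}\label{gj}
g^{(j)}=(N-j)f^{(j)}+(a-t)f^{(j+1)} .
\end{equation}
For $j<d$ the numbers $f^{(j)}(t)$ and $f^{(j+1)}(t)$ are linearly independent
over $\mathbb R$. Hence $g^{(j)}$ has no zero in $[0,1]$ for $j\le d'$, and
$\deg g=d'$.

Choose continuous arguments $\varphi_j$ of $f^{(j)}$ with
$0<\varphi_{j+1}-\varphi_j<\pi$. Let $\gamma_j$ be the continuous argument of
$g^{(j)}$ with $\gamma_j(a)=\varphi_j(a)$. By \eqref{gj}, for $j<d$,
$$\varphi_j\le\gamma_j<\varphi_{j+1}\ \text{ on }[0,a],\qquad
\varphi_{j+1}-\pi<\gamma_j\le\varphi_j\ \text{ on }[a,1].$$
Also $\gamma_d=\varphi_d$ if $d<N$. So for $j<d'$ the difference
$\theta_j=\gamma_{j+1}-\gamma_j$ is positive on $[0,a]$ and less than $\pi$ on
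$[a,1]$.

Now use downward induction on $j$, starting from the constant function
$\gamma_{d'}$. Suppose that $\gamma_{j+1}$ is non-decreasing. Lemma
\ref{angle}, applied to $g^{(j)}$ with $t_0=a$, shows that $\theta_j$ is
positive on $[a,1]$ and less than $\pi$ on $[0,a]$. Thus $0<\theta_j<\pi$ on
$[0,1]$, and $\gamma_j'=|g^{(j+1)}/g^{(j)}|\sin\theta_j>0$. Hence $g$ is
rotating. \qed

\begin{lemma}\label{main}
Every frame has the following properties.

(A) $Z\in\R\cup\{0\}$.

(B) If $Z\not\equiv0$, then $\arg Z_\tau(x)$ is non-decreasing in $\tau$ for
each $x\in\Cp$.

(C) If $K\prec\tilde K$ are two keys for the same row, then
$Z[K]\prec Z[\tilde K]$.

(D) If $Z^v$ is obtained from $Z$ by replacing the level $T_v$ of a closed
cell by $T_v-1$, then $Z\prec Z^v$.
\end{lemma}

{\bf Proof.} We use induction on the number $s$ of rows, for fixed $s$ on the
number $N$ of open cells, and for fixed $s,N$ on the number of edges. At each
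stage the properties are proved in the stated order, each of them for all keys
and levels. If $N=0$, all the polynomials are non-negative constants and there
is nothing to prove. Let $N\ge1$.

We first record two consequences of the properties. Suppose that (A) and (B)
hold for a frame and that $H_{j,\tau}\in\R$. Then
\begin{equation}\label{window}
0<\arg(x-1)+\arg H_{j,\tau}-\arg Z_\tau<\pi,\qquad j-1\le\tau\le j .
\end{equation}
Indeed, by \eqref{dtau} and (B), the function $(x-1)H_{j,\tau}/Z_\tau$ has
non-negative imaginary part in $\Cp$. It vanishes at $x=1$ and is positive at
$x=2$, so it is not constant and its imaginary part is positive. Letting
$x\to2$ identifies the branch.

Next, suppose that (C) and (D) hold for the frames obtained by deleting an
edge $e$. Since $K_1\prec K_0$, we have
$$A_e[K_1]\prec A_e[K_0]\prec B_e[K_0],\qquad
A_e[K_1]\prec B_e[K_1]\prec B_e[K_0].$$
Adding the middle terms and using \eqref{del}, we get
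\begin{equation}\label{edge}
A_e[K_1]\prec Z[K]\prec B_e[K_0].
\end{equation}
Together with Lemma \ref{inter}(v), (C) and (D), this gives, for $L\in\R$ of
degree at most $M-1$,
\begin{equation}\label{chain}
\begin{gathered}
Z[L]\prec B_e[L_0]\prec B_e[L],\qquad A_e[L]\prec B_e[L],\\
A_e[L]\prec A_e[(zL)_1]\prec Z[zL].
\end{gathered}
\end{equation}
By the induction hypothesis, \eqref{edge} and \eqref{chain} are available for
the present frame and for all frames with $s$ rows and $N-1$ open cells.

Properties (A)--(C) pass to limits. In proving them we may therefore assume
that every level takes each of the values $0,1,\dots,D+2$ with positive
probability, where $D$ is the total number of places. To arrange this, add to
each level the difference of two independent $Bi(l,\delta)$ r.v.s with $l$
large, and let $\delta\to0$ at the end. The numbers of rows, cells and edges
are unchanged. Under this assumption and for non-zero keys, the polynomials
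$Z$, $H_{0,\tau}$, $H_{1,\tau}$, $G$ and those in \eqref{chain} are non-zero.

\medskip
{\bf Proof of part (A).} Suppose that the frame has an edge $e$, in a row with
key $K$. If $K_0=0$, then $Z=B_e[K_1]$ and the induction hypothesis applies.
Otherwise $B_e[K_0]\in\R$, and (A) follows from \eqref{edge} and Lemma
\ref{inter}(i).

Suppose that there are no edges. The closed cells then contribute a constant
factor, and we discard them. If $s=0$, then $Z=\phi_T(0)^N\in\R$. Let $s\ge1$,
normalize the keys, and fix $x\in\Cp$. Let $Y_m'$ be the number of particles
that the first $s-1$ rows put in cell $m$. For $0\le t\le1$ set
$$f(t)=E\prod_{m=1}^N\phi_{T(t)}(Y'_m)
=E\prod_{m=1}^N\big[(1-t)\phi_T(Y'_m)+t\phi_T(Y'_m+1)\big].$$
By symmetry, $f$ has the form in Lemma \ref{polar}, with
$$b_J=E\Big[\prod_{m\le J}\phi_T(Y'_m+1)\prod_{m>J}\phi_T(Y'_m)\Big].$$
Moreover $Z(x)=Eb_X$, where $X$ is the size drawn by the last row. It remains
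to show that $f$ is rotating.

We have $f^{(i)}(t)=(N)_i(x-1)^iF_{i,t}(x)$. Here $F_{i,t}$ is the polynomial
of the frame formed by the first $s-1$ rows, with $i$ cells closed at level
$T-1$ and $N-i$ cells open at level $T(t)$. The numbers $F_{i,t}(1)$ do not
depend on $t$ and do not increase with $i$. Let $d$ be the largest $i\le N$
for which this number is positive. By induction on $s$, $F_{i,t}\in\R$ for
$i\le d$, so $\deg f=d$. For $i<d$, inequality \eqref{window} with $j=1$,
applied to the frame with $i$ closed cells, gives
$\im\big((x-1)F_{i+1,t}/F_{i,t}\big)>0$ on $[0,1]$. Thus $f$ is rotating, and
$Z(x)\ne0$ by Lemma \ref{polar}.

\medskip
{\bf Proof of part (B).} Whether $H_{j,\tau}\equiv0$ does not depend on
$\tau$. It is non-zero exactly when $p_T(y+j)>0$ for some possible value $y$
of $Y_N$. For each $y$ these $j$ form a finite interval containing $0$.
Therefore all such $j$ form an interval $\{a,\dots,b\}$. By \eqref{dtau},
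$Z_\tau$ does not change for $\tau\le a-1$ or for $\tau\ge b$.

Fix $x\in\Cp$. By (A), $Z_\tau(x)\ne0$. On $[a-1,b]$ its derivative in $\tau$
is non-zero and has the argument
$$\psi(\tau)=\arg(x-1)+\arg H_{j,\tau},\qquad j-1\le\tau\le j,$$
with one-sided values at the integers. The frames of the $H_{j,\tau}$ have
$N-1$ open cells. By (B) for these frames, $\psi$ is non-decreasing on each
unit interval. By (D) for these frames, $H_{j,j}\prec H_{j+1,j}$, so the jumps
of $\psi$ are upward. Hence Lemma \ref{angle} applies to
$\theta=\psi-\arg Z_\tau$.

For very negative $\tau$ no open cell reaches its level, so $Z_{a-1}$ is a
constant polynomial. This means that at $\tau=a-1$, on the event defined by
the closed cells, almost surely no open cell reaches its level. Then
$H_{a,a-1}$ is constant too, and $\theta(a-1)=\arg(x-1)>0$. In the same way,
$Z_b$ and $H_{b,b}$ are positive multiples of $x^N$ and $x^{N-1}$, and so
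$\theta(b)=\arg(x-1)-\arg x<\pi$. Lemma \ref{angle} now gives $0<\theta<\pi$
on $[a-1,b]$. The derivative of $\arg Z_\tau$ is a positive multiple of
$\sin\theta$, and (B) follows.

\medskip
{\bf Proof of part (C).} It is enough to prove that
\begin{equation}\label{flip}
Z[L]\prec Z[zL]\qquad\text{for }L\in\R,\ \deg L\le M-1 .
\end{equation}
Indeed, if $\tilde K=(z+\rho)L$, then \eqref{flip} gives
$Z[L]\prec Z[zL]+\rho Z[L]=Z[\tilde K]$, and (C) follows from Lemma
\ref{inter}(iv).

Put $P=Z[L]$ and $Q=Z[zL]$. By (A), these polynomials and all
$P+cQ=Z[(1+cz)L]$, $c>0$, lie in $\R$. So $|\arg Q-\arg P|<\pi$ by Lemma
\ref{inter}(iii), and we only have to show that $\arg Q\ge\arg P$.

For every edge $e$ of the row, \eqref{chain} and Lemma \ref{inter}(ii) give
\begin{equation}\label{e1}
\arg P\le\arg B_e[L]\le\arg A_e[L]+\pi\le\arg Q+\pi .
\end{equation}
Now let $e$ be the place of the row in the $N$th open cell, which becomes an
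edge when that cell is closed. Then $G[L]$ is the polynomial $B_e[L]$ for the
frame of $H_{0,0}$, and it is the polynomial $A_e[L]$ for the frame of
$H_{1,0}$. By \eqref{chain} for these two frames,
$$\arg H_{0,0}[L]\le\arg G[L]\le\arg H_{1,0}[zL].$$
Apply \eqref{window} at $\tau=0$, with $j=0$ for the key $L$ and with $j=1$
for the key $zL$. This gives
\begin{equation}\label{e2}
\arg P<\arg(x-1)+\arg G[L]<\arg Q+\pi .
\end{equation}

Suppose that $\arg Q<\arg P$ at some $x\in\Cp$. By \eqref{e1} and \eqref{e2},
each of the numbers $B_e[L]$, $-A_e[L]$ and $(x-1)G[L]$ on the right of
\eqref{row} then has an argument in $[\arg P,\arg P+\pi]$. Dividing
\eqref{row} by $P$, we obtain $\im(Q/P)\ge0$. This contradicts
$-\pi<\arg Q-\arg P<0$, and \eqref{flip} is proved.

\medskip
{\bf Proof of part (D).} Here we drop the assumption on the supports of the
levels. Let $T_v=b-\varepsilon_1-\dots-\varepsilon_l$. We use a further
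induction on $l$. Write $V_b$ for $Z$, so that $Z^v=V_{b-1}$. If $b\le0$, then
$V_{b-1}=0$ and (D) holds.

Let $b\ge1$. The condition imposed at $v$ is
$Y_v+\varepsilon_1+\dots+\varepsilon_l=b$. Therefore $bV_b$ is the sum of the
contributions to $V_b$ of the events ``$e$ is occupied'', over the edges $e$
in $v$, and of the events $\{\varepsilon_i=1\}$, $i\le l$. It suffices to show
that each contribution is $\prec V_{b-1}$.

The contribution of an edge $e$ in a row with key $K$ is $B_e[K_1]$. This is
the polynomial $A_e[K_1]$ for the frame of $V_{b-1}$, so \eqref{edge} applies.
The contribution of $\varepsilon_i$ is $\beta U_{b-1}$, where
$\beta=E\varepsilon_i$ and $U_b$ is defined as $V_b$ with $\varepsilon_i$
omitted. By induction on $l$, $U_{b-1}\prec U_{b-2}$. Hence
$$U_{b-1}\prec(1-\beta)U_{b-1}+\beta U_{b-2}=V_{b-1}.$$
This proves (D) and completes the induction. \qed

\medskip
{\bf Proof of Theorem \ref{sets}.} Apply Lemma \ref{main}(A) to the frame
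without closed cells in which $T=r$ and the $k$th key is the p.g.f. of
$|S_k|$. \qed

\medskip
{\bf Proof of Theorem \ref{gums}.} Let $\xi_{k,m}$ be the generating r.v.s of
the $k$th model. Up to a positive factor, the p.g.f. of $\mu_{\ge r}$ is
\begin{equation}\label{cond}
E\Big[x^{\#\{m:\ \xi_{1,m}+\dots+\xi_{s,m}\ge r\}}
\prod_{k=1}^s\I\Big\{\sum_{m=1}^N\xi_{k,m}=n_k\Big\}\Big].
\end{equation}
Poisson distributions are limits of binomial ones in total variation. So we
may assume that $\xi_{k,m}$ is a Bernoulli sum, with success probabilities
$\beta_{k,1},\beta_{k,2},\dots$.

Take $N$ open cells with $T=r$, closed cells $v_1,\dots,v_s$, and an integer
$M>N$. For each pair $(k,i)$ introduce a row with $M-N$ edges, all lying in
$v_k$, and with key $z^{\lfloor M\beta_{k,i}\rfloor}$. Give $v_k$ the constant
level $\sum_i\lfloor M\beta_{k,i}\rfloor-n_k$. The condition at $v_k$ then
says that the rows $(k,i)$ put altogether $n_k$ particles in the open cells.
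As $M\to\infty$, the occupation indicators of the places in the open cells
converge in distribution to independent $Bi(1,\beta_{k,i})$ r.v.s. So the
polynomial of the frame converges to \eqref{cond}, and Lemma \ref{main}(A)
gives the result. \qed

\medskip
{\bf Proof of Theorem \ref{polya}.} Let $P_{n,N}(x)$ be the p.g.f. of
$\mu_{\ge r}$. We show that for fixed $N$ these polynomials form a Sturm
sequence on $x<0$.

Fix $x<0$. Let $S_N^-$ be the number of sign changes of
$(P_{n,N}(x))_{n\ge0}$ when zero terms are omitted. Let $S_N^+\ge S_N^-$ be
the supremum of the number of sign changes when zero terms are given arbitrary
signs. The urn is the GUM generated by negative binomial r.v.s, so for $|z|<1$
$$\sum_{n\ge0}\binom{N\alpha+n-1}{n}P_{n,N}(x)z^n=F(z)^N,\qquad
F(z)=\sum_{y\ge0}\binom{\alpha+y-1}{y}x^{\I\{y\ge r\}}z^y .$$
We have $F(0)=1$ and $F(z)\to-\infty$ as $z\uparrow1$. Hence $F^N$ has a zero
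of multiplicity at least $N$ in $(0,1)$. By Descartes' rule for power series,
the number of positive zeros within the radius of convergence, counted with
multiplicity, does not exceed the number of sign changes of the coefficients;
see P\'olya and Szeg\H{o} (1976, Part V, Chapter 1). Thus $S_N^-\ge N$.

The count increases exactly when a colour with frequency $r-1$ is drawn. Given
the frequency of one colour, the other frequencies are those of a P\'olya urn
with $N-1$ colours. Therefore, for $N\ge2$ and $n\ge r-1$,
\begin{equation}\label{rec}
P_{n+1,N}-P_{n,N}=c_{n,N}(x-1)P_{n-r+1,N-1},
\end{equation}
where $c_{n,N}=N\Pb\{\eta_N=r-1\}(\alpha+r-1)/(N\alpha+n)>0$.

Suppose that $n_0<\dots<n_l$ and $\delta(-1)^iP_{n_i,N}(x)\ge0$ for all $i$,
where $\delta=\pm1$. Since $P_{n,N}=1$ for $n\le r-1$, we may take
$n_0\ge r-1$. For each $i<l$ there is an $m_i$ with $n_i\le m_i<n_{i+1}$ and
$$\delta(-1)^{i+1}\big(P_{m_i+1,N}(x)-P_{m_i,N}(x)\big)\ge0 .$$
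By \eqref{rec}, $S_{N-1}^+\ge l-1$. Thus $S_N^+\le S_{N-1}^++1$. For $N=1$ the
sequence is $1,\dots,1,x,x,\dots$, and so $S_N^+\le N$ for every $N$.

We have shown that $S_N^-=S_N^+=N$. As the first term is $1$, it follows that
every zero term has two non-zero neighbours of opposite signs. Let $V(x)$ be
the number of sign changes in $P_{0,N}(x),\dots,P_{n,N}(x)$. On $x<0$ it is
therefore locally constant except at zeros of $P_{n,N}$, and it changes by at
most one across each of them.

When $n$ increases by one, both the degree of $P_{n,N}$ and its order of
vanishing at $0$ increase by $0$ or $1$. Hence $V$ equals the degree of
$P_{n,N}$ near $-\infty$, and equals its order of vanishing near $0$. The
number of negative zeros is at least the difference of these two numbers, so
all zeros are real. \qed

\medskip
{\bf Proof of Theorem \ref{approx}.} Let $\pi_1,\dots,\pi_N$ be the success
probabilities in the Bernoulli representation of $\mu$. The sum of the third
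absolute central moments is at most $\sum\pi_m(1-\pi_m)=\sigma^2$. So
\eqref{BE} is the Berry--Esseen theorem. Barbour and Hall (1984) bound the
total variation distance from $Poi(\Lambda)$ by $\Lambda^{-1}\sum\pi_m^2$,
which equals $1-\sigma^2/\Lambda$.

For completeness we prove \eqref{LLT}. The characteristic function $\chi(t)$
of $(\mu-\Lambda)/\sigma$ satisfies
$$|\chi(t)|^2=\prod_m\Big(1-4\pi_m(1-\pi_m)\sin^2\frac{t}{2\sigma}\Big)
\le e^{-2t^2/5},\qquad |t|\le\pi\sigma .$$
For complex $|u|\le1/2$ and $p\le1/2$ we have $|\log(1+p(e^{iu}-1))|\le Cp$.
Subtract the Taylor polynomial of degree two, and treat $p>1/2$ by passing to
the complementary Bernoulli r.v. It follows that
$h(u)=\sum_{j\ge3}\kappa_j(iu)^j/j!$ satisfies $|h(u)|\le C\sigma^2|u|^3$ for
$|u|\le1/2$.

Put $\varrho=\sigma/(2(1+|t|)^3)$. The function
$\exp\{\epsilon^{-2}h(\epsilon t/\sigma)\}$ is analytic and bounded by $C$ for
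$|\epsilon|\le\varrho$. Hence $|\Psi_\nu(t)|\le C\varrho^{-\nu}$. If
$\varrho\ge2$, then $\chi(t)=e^{-t^2/2}\sum_\nu\Psi_\nu(t)$. If $\varrho<2$,
we bound $\chi$ and the terms of the expansion separately. In both cases
$$\Big|\chi(t)\I\{|t|\le\pi\sigma\}-e^{-t^2/2}\sum_{\nu\le d-3}\Psi_\nu(t)\Big|
\le C(d)\varrho^{2-d}e^{-t^2/5}.$$
Integration over $t$ and the inversion formula give \eqref{LLT}. \qed

\section{Applications}

The success probabilities in the Bernoulli representation are not explicit,
but Theorem \ref{approx} does not use them. It needs only the cumulants. These
are determined by the factorial moments $E(\mu)_j$, and for $j\le N$ the
moment $E(\mu)_j$ is $(N)_j$ times the probability that $j$ given cells are
all counted.

\subsection{Random allocation of particles by sets}

\indent

{\bf Example 5.1.1.} Draw $s$ independent simple random samples, of sizes
$n_1,\dots,n_s$, from a population of size $N$. Then $\mu_{\ge r}$ is the
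number of elements observed in at least $r$ samples. With $e_i$ the elementary
symmetric polynomials, the numbers of samples containing $j\le N$ given
elements have the joint p.g.f.
$$\prod_{k=1}^s\sum_{i=0}^j\frac{(n_k)_i(N-n_k)_{j-i}}{(N)_j}\,
e_i(t_1,\dots,t_j).$$
So $E(\mu_{\ge r})_j/(N)_j$ is the sum of the coefficients of the monomials in
which every exponent is at least $r$. Theorems \ref{sets} and \ref{approx}
give the following statement.

\begin{theorem}\label{app1}
For all $N,s,r,n_1,\dots,n_s$ the r.v. $\mu_{\ge r}$ is a Bernoulli sum. If
$\sigma>0$, then \eqref{BE} and \eqref{LLT} hold. In particular, with
$u_k=(k-\Lambda)/\sigma$,
$$\sup_{k\in\mathbb Z}\Big|\sigma\Pb\{\mu_{\ge r}=k\}
-\frac{e^{-u_k^2/2}}{\sqrt{2\pi}}
\Big(1+\frac{\kappa_3}{6\sigma^3}(u_k^3-3u_k)\Big)\Big|\le\frac C{\sigma^2}.$$
\end{theorem}

For $r=1$, inequality \eqref{LLT} with $d=3$ is the local theorem of Vatutin
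and Mikhailov (1982). An expansion with remainder of order $\sigma^{-3}$ was
obtained for $r=1$ by Mirakhmedov and Mirakhmedov (2010). These results appear
as Theorems 5.14 and 5.15 in Mirakhmedov (2026). Theorem \ref{app1} gives the
same orders of accuracy for every $r$. By Lemma \ref{main}(C), the zeros of
the p.g.f.s before and after one sample is enlarged by one element interlace
weakly.

\medskip
{\bf Example 5.1.2.} The set of points counted in Theorem \ref{sets} is
exchangeable, and so is its complement. Both have sizes that are Bernoulli
sums, so the theorem can be iterated. Consider any set built from independent
samples by complements and by operations ``belongs to at least $r$ of'', with
each sample used once. Its size is a Bernoulli sum. For instance, divide the
samples into groups and count the elements that are observed in a majority of
the samples of a majority of the groups. Remark 3.2(iv) shows that the
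conclusion can fail when samples are used more than once.

\subsection{The multinomial model and sampling without replacement}

\indent

{\bf Example 5.2.1.} Allocate $n$ particles independently into $N$
equiprobable cells. Alternatively, draw $n$ balls without replacement from an
urn with $\omega$ balls of each of $N$ colours. The generating r.v.s are
Poisson and binomial, so Theorem \ref{gums} applies.

\begin{theorem}\label{app2}
In both models, and for the total frequencies of any finite number of
independent such models on the same $N$ cells, $\mu_{\ge r}$ is a Bernoulli
sum. If $\sigma>0$, it satisfies \eqref{BE} and \eqref{LLT}.
\end{theorem}

For example, with equally likely birthdays, the number of days on which at
least $r$ of $n$ people were born is a Bernoulli sum. For $r=1$ in the
multinomial model, \eqref{BE} was proved by Englund (1981), and Hwang and
Janson (2008) proved a local theorem that allows unequal probabilities.
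Theorem \ref{app2} requires equal probabilities, but is uniform in $r$.

\medskip
{\bf Remark 5.1.} In the multinomial model fix $N\ge2$ and a real $a$, take
$r=\lceil n/N+a\sqrt{n/N}\,\rceil$, and let $n\to\infty$. The standardized
frequencies converge in distribution to $(X_m-\bar X)_{m\le N}$, where the
$X_m$ are independent standard normal r.v.s. Thus the number of observations
in a normal sample that exceed the sample mean by more than $a$ is a Bernoulli
sum.

\subsection{Random coverage of a circle}

\indent

{\bf Example 5.3.1.} On a circle of $n$ boxes choose $N$ distinct boxes
uniformly, $2\le N\le n$. Each chosen box covers itself and the $r-1$ boxes
that follow it. Let $\mathbb W_N(r)$ be the number of maximal blocks of vacant
boxes. The $N$ spacings between the chosen boxes, read from a randomly
selected one and each reduced by one, are uniformly distributed over the
non-negative integer vectors with sum $n-N$. This is the P\'olya urn with
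$\alpha=1$ and $n-N$ draws, and $\mathbb W_N(r)=\mu_{\ge r}$. We have
$$E(\mathbb W_N(r))_j=(N)_j\binom{n-jr-1}{N-1}\Big/\binom{n-1}{N-1}$$
if $n-jr\ge N$, and this moment is zero otherwise. Theorems \ref{polya} and
\ref{approx} give the following statement.

\begin{theorem}\label{app3}
For all $n,N,r$ the r.v. $\mathbb W_N(r)$ is a Bernoulli sum. If $\sigma>0$,
it satisfies \eqref{BE} and \eqref{LLT}. It is asymptotically normal if and
only if its variance tends to infinity.
\end{theorem}

This model was studied by Holst (1985), Ivchenko (1994) and Huillet (2011).
Theorem 5.24 of Mirakhmedov (2026) gives a local expansion with one correction
term when $q=N/n$ satisfies $\sqrt{N^{-1}\ln N}\ll q\le c<1$ and $rq\le c_0<1$.
Theorem \ref{app3} uses the exact cumulants in place of their asymptotic
values. It needs none of these conditions and gives expansions of every order.

\medskip
{\bf Remark 5.2.} Let $n\to\infty$ and $r/n\to a\in(0,1)$, with $N$ fixed. It
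follows that the number of gaps left on a circle of unit length by $N$
independent uniformly placed arcs of length $a$ is a Bernoulli sum. The
distribution of this number was found by Stevens (1939).

\medskip
{\bf Remark 5.3.} Mirakhmedov (2026) also considers random forests and random
permutations with a given number of cycles. These models are not covered by
our theorems, and we do not know whether $\mu_{\ge r}$ is a Bernoulli sum in
them for every $r$.

\end{document}
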